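# The Critical Memory Length of a Limited-Memory Projection Method for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The limited-memory projection method of Wang, Cai and Han mixes the current direction with the previous $m-1$ directions, using weights bounded by a number $\theta<1$. It was stated to converge for every $m$. We show that this is false for each $m\ge3$: with weights close to one, the method fails on the scalar equation $x=0$. We then ask how long the memory may be, in the worst case over solvable monotone Lipschitz problems and over the remaining parameters. The method converges if $(m-1)\theta^2\le1$. This condition is also necessary if the line search may use any factor to enlarge its trial step. For the published factor $1/0.7$, failure is possible once $m-1\ge(1+1/\theta)^2$. If the enlargement is switched off, the critical length in each fixed dimension $n\ge2$ rises from about $\theta^{-2}$ to $\exp(\theta^{-1+o(1)})$ as $\theta\to0$.

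**Key words:** *limited-memory, projection method, variational inequality problem, self-adaptive step size, counterexample*

**Mathematics Subject Classification:** *90C33, 90C30, 65K15*

## 1 Introduction

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed and convex. The variational inequality problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega.\tag{1.1}$$

Throughout, $F$ is monotone and Lipschitz continuous on $\Omega$, and (1.1) has a solution.

Projection and contraction methods [4, 8] move along a direction that is known to reduce the distance to every solution. By analogy with conjugate gradients, one may try to improve this direction with earlier ones. Wang, Cai and Han [9], who name [3] as a precursor, proposed the recursion

$$d_k=(1-\alpha_k)g_k+\alpha_k\sum_{j=k-m+1}^{k-1}\alpha_jd_j,\tag{1.2}$$

where $g_k$ is the direction of [4]. The weights $\alpha_k\le\theta<1$ are computed by a feedback rule that keeps the iterates Fejér monotone. Theorem 3.6 of [9] asserts convergence without any relation between $m$ and $\theta$, and the choice of $m$ is left there as a question of efficiency.

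We ask *how long the memory can be before convergence is lost*. The proof in [9] infers that $\{d_k\}$ is bounded because $\{x^k\}$ is. However, $d_k$ depends on the whole history, and the coefficients in (1.2) may sum to more than one. The directions can then grow so fast that the iterates stall.

For nonlinear conjugate gradient methods, the role of the growth of $\|d_k\|$ is classical [2], and so are examples of nonconvergence [7]. Other methods with memory control the direction by design. Examples are the deflected subgradient method [1] and the recent subspace methods [5], which impose an angle condition and a scaling rule. These results do not decide whether the feedback rule of [9] prevents growth by itself, and we know of no earlier study of this point.

The answer depends on the factor $\tau\ge1$ by which the line search may enlarge its next trial step. In [9], $\tau=1/0.7$.

1. If $(m-1)\theta^2\le1$, the method converges for every $\tau$ (Theorem 3.3).
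2. If $\tau>1$, it can fail in $\mathbb R^2$ whenever
$$\theta>\frac1{\sqrt{m-1}}+\frac1{(\tau^2-1)(m-1)}$$
(Theorem 4.4). So the first condition is exact when all $\tau$ are allowed, and asymptotically exact for each fixed $\tau>1$.
3. If $\tau=1$ and the dimension is fixed, the feedback rule supports a memory that is exponentially long in $1/\theta$ (Theorem 3.4). For $n\ge2$, the exponent is optimal up to a logarithmic factor (Theorem 4.4).

The examples behind the last two statements are worst-case constructions. They work for every relaxation factor, but use tailored weights and line search constants. Failure itself is much easier to produce. For every $m\ge3$ it occurs for $F(x)=x$, with the line search constants of [9] and any weights close enough to one (Theorem 4.1).

Section 2 collects the tools. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the examples, and Section 5 concludes.

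## 2 Preliminaries

The Euclidean projection $P_\Omega$ is nonexpansive and satisfies

$$\langle P_\Omega(v)-v,\;y-P_\Omega(v)\rangle\ge0,\qquad\forall v\in\mathbb R^n,\ y\in\Omega.\tag{2.1}$$

For $x\in\Omega$ and $\beta>0$, put

$$e(x,\beta)=x-P_\Omega(x-\beta F(x)),\qquad g(x,\beta)=e(x,\beta)-\beta[F(x)-F(x-e(x,\beta))],$$

and $\varphi(x,\beta)=\langle e(x,\beta),g(x,\beta)\rangle$. The residual $e(x,\beta)$ vanishes exactly at the solutions, and its norm is nondecreasing in $\beta$ [10]. If $x$ is not a solution, let

$$q(x,\beta)=\frac{\beta\|F(x)-F(x-e(x,\beta))\|}{\|e(x,\beta)\|}.$$

The first lemma is the basic estimate of [4].

**Lemma 2.1.** *If $q(x,\beta)\le L<1$ and $x^*$ is a solution, then*

$$\langle g,x-x^*\rangle\ge\varphi\ge(1-L)\|e\|^2,\qquad\|g\|^2\le2\varphi.$$

*In particular, $\|g\|\le2\|x-x^*\|$ and $\varphi\le2\|x-x^*\|^2$.*

*Proof.* Let $y=x-e$. By (2.1), $\langle e-\beta F(x),y-x^*\rangle\ge0$. By monotonicity and (1.1), $\langle\beta F(y),y-x^*\rangle\ge0$. Adding gives $\langle g,x-x^*\rangle\ge\varphi$. The next two inequalities follow from $\|e-g\|\le L\|e\|$, and the last two from the Cauchy–Schwarz inequality. □

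**Lemma 2.2** (Motzkin and Straus [6]). *Suppose that every clique of a finite graph has at most $\omega$ vertices. Then, for nonnegative vertex weights $b_j$,*

$$2\sum_{\{j,k\}\text{ an edge}}b_jb_k\le\Big(1-\frac1\omega\Big)\Big(\sum_jb_j\Big)^2.$$

We also need a standard fact about nearly equilateral sets.

**Lemma 2.3.** *Let $\delta=1/(16(n+1))$ and $\ell>0$. At most $n+1$ points of $\mathbb R^n$ can have all their mutual distances in $[(1-\delta)\ell,(1+2\delta)\ell]$.*

*Proof.* Suppose that $p_0,\dots,p_{n+1}$ are such points, and scale so that $\ell=1$. Their squared distances are within $5\delta$ of one. The Gram matrix of the vectors $p_i-p_0$ therefore differs from $\frac12(I+\mathbf1\mathbf1^\top)$ by at most $7.5\delta$ in each entry, and hence by less than $1/2$ in spectral norm. It is thus nonsingular, which is impossible for $n+1$ vectors in $\mathbb R^n$. □

## 3 The Algorithm and its Convergence

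### 3.1 Algorithm

Let $m\ge2$ and $w=m-1$. The memory at iteration $k$ is $W_k=\{k-w,\dots,k-1\}$ if $k\ge m$, and $W_k=\emptyset$ otherwise.

**Algorithm 1** (the method of [9]). Choose $x^0\in\Omega$, $\gamma\in(0,2)$, $L,\sigma,\theta\in(0,1)$, $\tau\ge1$ and $\hat\beta_0>0$. While $x^k$ is not a solution, do the following.

1. Let $\beta_k$ be the first of $\hat\beta_k,\sigma\hat\beta_k,\sigma^2\hat\beta_k,\dots$ with $q(x^k,\beta_k)\le L$. Let $e_k,g_k,\varphi_k$ be the values of $e,g,\varphi$ at $(x^k,\beta_k)$.
2. Choose $\theta_k\in(0,\theta]$, and set $\mu_k=1-\theta_k$ and
$$D_k=\sum_{j\in W_k}\alpha_j\Big|\mu_j\varphi_j-\|d_j\|\,\|x^k-x^j\|\Big|,\qquad\alpha_k=\frac{\theta_k\varphi_k}{\varphi_k+D_k}.\tag{3.1}$$
3. Set $d_k=g_k$ if $k<m$, and define $d_k$ by (1.2) otherwise. Set
$$\ell_k=\frac{\mu_k\varphi_k}{\|d_k\|},\qquad x^{k+1}=P_\Omega\Big(x^k-\gamma\ell_k\frac{d_k}{\|d_k\|}\Big).$$
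4. Set $\hat\beta_{k+1}=\tau\beta_k$ if $q(x^k,\beta_k)\le0.2$, and $\hat\beta_{k+1}=\beta_k$ otherwise.

**Remark 3.1.** Formula (3.1) is formula (3.5) of [9] with the choice of $\xi_k$ given in Remark 3.1 there. Our $\theta$ and $\sigma$ are called $\theta_{\max}$ and $\mu$ in [9]. Two points need a convention.

* For $k<m$ the memory is not yet in use. We take $D_k=0$, so that $\alpha_k=\theta_k$.
* We read the adjustment of $\beta$ as fixing the first trial of the next line search.

Theorems 3.3 and 4.1 keep their proofs if the early sums run over all available indices, or if every search restarts from $\hat\beta_0$.

### 3.2 Convergence analysis

We consider only infinite runs, and say that a run *fails* if it does not converge to a solution. If $\Lambda>0$ is a Lipschitz constant of $F$, then $\beta_k\ge\beta_{\min}:=\min\{\hat\beta_0,\sigma L/\Lambda\}$. The first assertion below is the part of the analysis in [9] that holds for all parameters.

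**Lemma 3.2.** *For every solution $x^*$, we have $\langle d_k,x^k-x^*\rangle\ge\mu_k\varphi_k>0$ and*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\ell_k^2.\tag{3.2}$$

*The sequences $\{g_k\}$ and $\{\varphi_k\}$ are bounded, and $\|x^{k+1}-x^k\|\to0$. If the run fails, then $\inf_k\varphi_k>0$ and $\|d_k\|\to\infty$.*

*Proof.* For $k<m$, the first inequality follows from Lemma 2.1. For $k\ge m$, induction gives

$$\langle d_j,x^k-x^*\rangle\ge\mu_j\varphi_j-\|d_j\|\,\|x^k-x^j\|,\qquad j\in W_k.$$

Hence $\langle d_k,x^k-x^*\rangle\ge(1-\alpha_k)\varphi_k-\alpha_kD_k=\mu_k\varphi_k$. Nonexpansiveness of $P_\Omega$ now gives (3.2). So $\{x^k\}$ is bounded and $\|x^{k+1}-x^k\|\le\gamma\ell_k\to0$. Lemma 2.1 bounds $g_k$ and $\varphi_k$.

If $\inf_k\varphi_k=0$, then $e(x^k,\beta_{\min})\to0$ along a subsequence. Some cluster point is then a solution, and by (3.2) the whole sequence converges to it. In a failing run we therefore have $\inf_k\varphi_k>0$, and $\ell_k\to0$ forces $\|d_k\|\to\infty$. □

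**Theorem 3.3.** *If $w\theta^2\le1$, then Algorithm 1 converges to a solution. If $w\theta^2<1$, then for every solution $x^*$,*

$$\sum_{k\ge0}\|e_k\|^2\le\frac{2\|x^0-x^*\|^2}{\gamma(2-\gamma)(1-L)(1-\theta)^2(1-w\theta^2)^2}.\tag{3.3}$$

*Proof.* First let $w\theta^2<1$. We have $\|d_k\|\le\|g_k\|+\theta^2\sum_{j\in W_k}\|d_j\|$. With sums over $0\le k\le N$, Minkowski's inequality gives

$$(1-w\theta^2)\Big(\sum\|d_k\|^2\Big)^{1/2}\le\Big(\sum\|g_k\|^2\Big)^{1/2}\le\Big(2\sum\varphi_k\Big)^{1/2}.$$

Consequently,

$$(1-\theta)\sum\varphi_k\le\sum\ell_k\|d_k\|\le\frac{(\sum\ell_k^2)^{1/2}(2\sum\varphi_k)^{1/2}}{1-w\theta^2}.$$

By (3.2) and Lemma 2.1, this proves (3.3) and $\varphi_k\to0$. Convergence follows from Lemma 3.2.

Now let $w\theta^2=1$, so that $w\ge2$, and suppose that the run fails. Let $k\to\infty$ through indices at which $M:=\|d_k\|=\max_{j\le k}\|d_j\|$, and put $u=d_k/M$. By (1.2),

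$$1=o(1)+\sum_{j\in W_k}\alpha_k\alpha_j\langle d_j/M,u\rangle.$$

Each of the $w$ terms is at most $1/w$, so each tends to $1/w$. Hence $\alpha_k\to\theta$, and for $j\in W_k$ we have $\alpha_j\to\theta$ and $d_j/M-u\to0$. By (3.1), $D_k\to0$ and $D_{k-1}\to0$.

Put $v=M(x^{k-1}-x^{k-2})$ and $v'=M(x^k-x^{k-1})$. Since the terms of $D_{k-1}$ and $D_k$ tend to zero,

$$\|v\|=\mu_{k-2}\varphi_{k-2}+o(1),\qquad\|v+v'\|=\mu_{k-2}\varphi_{k-2}+o(1),\qquad\|v'\|=\mu_{k-1}\varphi_{k-1}+o(1).\tag{3.4}$$

Apply (2.1) to the projection defining $x^k$, with $y=x^{k-1}$. This gives $\langle d_{k-1},v'\rangle\le0$, and so $\langle u,v'\rangle\le o(1)$. Apply it also to the projection defining $x^{k-1}$, with $y=x^k$. This gives

$$\langle v,v'\rangle\ge-\gamma\mu_{k-2}\varphi_{k-2}\langle u,v'\rangle-o(1)\ge-o(1).$$

Thus $\|v+v'\|^2\ge\|v\|^2+\|v'\|^2-o(1)$. By (3.4), $\varphi_{k-1}\to0$, which contradicts Lemma 3.2. □

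For $\tau=1$ the feedback rule is far more effective. Write

$$b_j=\alpha_j\|d_j\|,\qquad B_k=\sum_{j\in W_k}b_j,\qquad\text{so that}\qquad D_k=\sum_{j\in W_k}b_j\big|\ell_j-\|x^k-x^j\|\big|.\tag{3.5}$$

If $D_k$ stays small, iterates with similar values of $\ell_j$ must be nearly equidistant. Lemma 2.3 limits the weight that such iterates can carry.

**Theorem 3.4.** *If $\tau=1$ and $\theta(n+1)^3\log(8m)\le10^{-5}$, then Algorithm 1 converges to a solution.*

*Proof.* Suppose that the run fails. The steps $\beta_k$ are nonincreasing, bounded away from zero and of the form $\hat\beta_0\sigma^l$, so they are eventually constant. By Lemma 3.2 and uniform continuity, $\varphi_{k+1}/\varphi_k\to1$.

Take $K$ large, and let $I=\{K,\dots,K+w-1\}$ and $B=B_K+B_{K+w}$. For $k\in I$ we have $B_k\le B$, $\varphi_K/2\le\varphi_k\le2\varphi_K$ and $\|g_k\|\le\|d_k\|/2$. Since $\theta\le1/2$, formulas (1.2) and (3.1) give

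$$\|d_k\|\le2\alpha_kB\le B,\qquad b_k\le\theta B,\qquad D_k\le\frac{\theta\varphi_k}{\alpha_k}\le4\theta\ell_kB.\tag{3.6}$$

We estimate $B_{K+w}=\sum_{k\in I}b_k$. The indices with $\|d_k\|\le B/w$ contribute at most $\theta B$. The others satisfy $\varphi_K/(4B)\le\ell_k<2w\varphi_K/B$. With $\delta$ as in Lemma 2.3, they fall into at most $3\delta^{-1}\log(8m)$ classes of the form $\ell\le\ell_k<(1+\delta)\ell$.

Fix a class, and let $b$ be the sum of its weights $b_k$. Join two of its indices $j<k$ by an edge if $|\ell_j-\|x^k-x^j\||\le\delta\ell$. By Lemma 2.3, cliques have at most $n+1$ vertices. All earlier indices of the class belong to $W_k$. Hence, by (3.5) and (3.6), those not joined to $k$ have total weight at most $D_k/(\delta\ell)\le5\theta B/\delta$.

Expand $b^2$ into squares, edges and non-edges. Lemma 2.2 gives

$$b^2\le\theta Bb+\Big(1-\frac1{n+1}\Big)b^2+\frac{10\theta B}{\delta}\,b.$$

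Therefore $b\le11(n+1)\theta B/\delta$. Summing over the classes, we get

$$B_{K+w}\le\theta B+33(n+1)\delta^{-2}\theta B\log(8m)\le10^4(n+1)^3\theta B\log(8m)\le B/10.$$

So $B_{K+w}\le B_K/9$ for all large $K$. This is impossible, because $\|d_k\|\le\|g_k\|+B_k$ and $\|d_k\|\to\infty$. □

**Remark 3.5.** A restart, as is customary for conjugate gradients, removes every restriction on $m$. Fix $C\ge1$, and replace $d_k$ by $g_k$ whenever $\|d_k\|>C\|g_k\|$. Lemma 3.2 remains valid, and now $\ell_k^2\ge(1-\theta)^2\varphi_k/(2C^2)$. Hence $\sum\varphi_k<\infty$, and the modified method converges.

## 4 Examples of Nonconvergence

### 4.1 A scalar equation

The line search constants in the first example are those used in the experiments of [9].

**Theorem 4.1.** *Let $\Omega=\mathbb R$, $F(x)=x$, $\hat\beta_0=1$, $L=0.9$ and $\sigma=0.5$. Let $m\ge3$, $\gamma\in(0,2)$ and $\tau\ge1$ be arbitrary. If $\theta_k\ge1-1/(7w^2)$ for all $k$, then from every $x^0\ne0$ the iterates converge to a nonzero limit.*

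*Proof.* By symmetry, assume $x^0>0$. Here $q(x,\beta)=\beta$, so $\beta_k=1/2$ for all $k$. Thus $g_k=x^k/4$ and $\varphi_k=(x^k)^2/8$. With $p_k=d_k/g_k$, the iteration reads

$$x^{k+1}=\Big(1-\frac{\gamma\mu_k}{2p_k}\Big)x^k,\tag{4.1}$$

and for $k\ge m$,

$$p_k=1-\alpha_k+\alpha_k\sum_{j\in W_k}\alpha_jp_j\frac{x^j}{x^k}.\tag{4.2}$$

We show by induction that $\alpha_k\ge3/4$ and $p_k\ge1$. This is clear for $k<m$. Assume it for all indices below some $k\ge m$, and put $\bar\mu=1/(7w^2)$. By (4.1), $(1-\bar\mu)x^l\le x^{l+1}\le x^l$ for $l<k$. For $j=k-i\in W_k$ and $j<l<k$ we have $p_l\ge\frac9{16}p_j$. This follows from (4.2) if $l\ge m$, and is trivial otherwise. Therefore

$$\frac{|\mu_j\varphi_j-d_j(x^j-x^k)|}{\varphi_j}=\Big|(1-\gamma)\mu_j-\gamma\sum_{j<l<k}\mu_l\frac{p_jx^l}{p_lx^j}\Big|\le\bar\mu\Big(1+\frac{32}9(i-1)\Big).$$

Also $\varphi_j/\varphi_k\le(1-2w\bar\mu)^{-1}$. Summing over $i=1,\dots,w$ gives

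$$\frac{D_k}{\varphi_k}\le\frac{16}{63}\cdot\frac{1-7/(16w)}{1-2/(7w)}\le\frac{16}{63}.$$

Hence $\alpha_k\ge\frac{27}{28}\cdot\frac{63}{79}>\frac34$. Since $w\ge2$, (4.2) gives $p_k\ge\frac98\min_{j\in W_k}p_j$. This completes the induction, and shows that $p_k$ grows geometrically. Thus $\sum1/p_k<\infty$, and the product of the factors in (4.1) has a positive limit. □

For instance, $m=3$, $\gamma=1.99$ and $\theta_k\equiv0.97$ contradict Theorem 3.6 of [9].

### 4.2 Sharpness of the memory bounds

With small weights, failure needs a different mechanism. We build it from cycles of two phases.

* In the *active* phase, the iterate hardly moves while the directions grow.
* In the *idle* phase, the iterate moves by exactly the distance that nearly cancels the remaining terms of (3.5). The feedback is thereby reset, although the stored directions are large.

The next definition describes an active phase in the limit of no movement.

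**Definition 4.2.** Let $w\ge2$, $1\le r\le\min\{N,w-1\}$ and $\vartheta_1,\dots,\vartheta_N\in(0,\theta)$. Given numbers $\zeta_i$, define

$$a_i=\frac{\vartheta_i}{1+\sum_ja_j(1-\vartheta_j)\tau^{2(j-i)}},\qquad z_i=a_i\Big(\zeta_i+\sum_ja_jz_j\Big),\qquad\lambda_i=\frac{(1-\vartheta_i)\tau^{2(i-1)}}{z_i},\tag{4.3}$$

where the sums run over $\max\{1,i-w\}\le j<i$. We call $(r,\vartheta_1,\dots,\vartheta_N)$ a *growth pattern* if

$$\lambda_{N-r+1}=\dots=\lambda_N\qquad\text{and}\qquad\sum_{i=N-r+1}^Na_iz_i\ge3\tag{4.4}$$

whenever $\zeta_1=1$, $\zeta_2,\dots,\zeta_r\in[0,1]$, and $\zeta_i=0$ for $i>r$.

For a fixed pattern, the numbers $z_i$ and $\lambda_i$ lie between positive constants that do not depend on $\zeta$.

**Lemma 4.3.** *Suppose that a growth pattern exists for $(m,\theta,\tau)$. Then for every $\gamma\in(0,2)$, Algorithm 1 has a failing run on $\Omega=[-3,3]\times\{0\}\subset\mathbb R^2$, for some smooth $F$ that is monotone on $\Omega$ and some choice of $L,\sigma,\hat\beta_0,x^0$ and $\{\theta_k\}$.*

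*Proof.* Put $T=N+w-r$. Take $\sigma=\tau^{-T}$ if $\tau>1$, and $\sigma=1/2$ if $\tau=1$. Let $\kappa>0$ be small, and let $\varepsilon\le\kappa^4$ be a power of $\sigma$. Constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $m,\theta,\tau,\gamma$ and the pattern.

We first prescribe $e_k$ and $g_k$, and run Steps 2 and 3 of the algorithm with $x^k=(s_k,0)$ and $s_0=0$. At the end we construct an operator for which the line search produces these data.

*Start-up.* For $k<m$, let $\beta_k=1$, $e_k=(1,0)$ and $g_k=\kappa^2\big(1,\sqrt{c_k^{-2}-1}\big)$, where $c_k\in[\kappa,1]$. Then $\ell_k=\mu_kc_k$ and $s_k-s_{k+1}=\gamma\mu_kc_k^2$.

Take $c_0=c_1=\kappa$ and $\theta_0=\theta_1=\theta$. For $2\le k\le w$, take $\theta_k=\varepsilon^3$ and $c_k=c$, where

$$\gamma(1-\theta)\kappa^2+\gamma(w-1)(1-\varepsilon^3)c^2=(1-\theta)\kappa.$$

Then $c\asymp\sqrt\kappa$ lies in $[\kappa,1]$, and $s_1-s_m=\ell_1$. Hence $D_m=O(\varepsilon^3)$ and $s_m=O(\kappa)$.

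*Cycles.* Cycle $\nu\ge0$ starts at $K=m+\nu T$. At its $i$th index $k=K+i-1$, where $1\le i\le T$, let

$$\beta_k=\varepsilon\tau^{i-1},\qquad e_k=g_k=(\beta_k,0),\qquad\varphi_k=\beta_k^2\asymp\varepsilon^2.$$

Write $d_k=(y_k,v_k)$ and $V_k=\sum_{j\in W_k}\alpha_jv_j$. All coordinates are nonnegative, $v_k=\alpha_kV_k$ for $k\ge m$, and $V_m\asymp\kappa$. The step is

$$s_k-s_{k+1}=\gamma\ell_k\,y_k/\|d_k\|.\tag{4.5}$$

Let $\chi_k$ be the largest slope $y_j/v_j$ among $j=1$ and $m\le j\le k$. The indices $2,\dots,w$ contribute only $O(\varepsilon^3)$ to any $B_k$. So (1.2) gives, for $k\ge m$,

$$\kappa v_k\le y_k\le\chi_{k-1}v_k+O(\varepsilon).\tag{4.6}$$

We choose the weights so that the following hold at the start of each cycle:

$$V_K\ge2^\nu V_m,\qquad D_K\le\sqrt\kappa\,\varepsilon^2,\qquad\sum_{j=K-w+r}^{K-1}\alpha_jv_j\le\sqrt\kappa\,V_K,\qquad\chi_{K-1}\le(3-2^{-\nu})\kappa.\tag{4.7}$$

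They hold for $\nu=0$. Assume them for cycle $\nu$, and write $V=V_K$. Then $B_K=O(V)$, and $V_k=O(V)$ throughout the cycle because $V_{k+1}\le2V_k$.

Every step chosen below satisfies $v_k\gtrsim\kappa V$. By (4.6), such a step increases $\chi$ by at most $O(\varepsilon/(\kappa V))=O(2^{-\nu}\kappa^2)$. Thus, step by step, the slopes stay in $[\kappa,3\kappa]$, and the last condition of (4.7) passes to the next cycle.

By (3.5), the indices preceding the cycle contribute to $D_k$ at most

$$D_K+B_K(s_K-s_k).\tag{4.8}$$

For $i\le r$, define $\zeta_i$ so that their contribution to $V_{K+i-1}$ is $\zeta_iV$. For $i>r$ their contribution is at most $\sqrt\kappa V$, and we set $\zeta_i=0$.

*Active phase.* Let $k=K+i-1$ with $i\le N$. We claim that any choice $\theta_k=\vartheta_i+O(\sqrt\kappa)$ gives

$$\alpha_k=a_i+O(\sqrt\kappa),\qquad\frac{v_k}V=z_i+O(\sqrt\kappa),\qquad\frac{V\ell_k}{\varepsilon^2}=\lambda_i+O(\sqrt\kappa),\qquad s_k-s_{k+1}=O\Big(\frac{\kappa\varepsilon^2}V\Big).\tag{4.9}$$

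Indeed, if (4.9) holds at the earlier active indices, then (3.1) and (4.8) give

$$D_k=\sum_{j\in W_k,\ j\ge K}\alpha_j\mu_j\varphi_j+O(\sqrt\kappa\,\varepsilon^2).$$

Comparison with (4.3) yields the first two estimates. The third follows from $\|d_k\|=(1+O(\kappa))v_k$, and the fourth from (4.5).

For $i\le N-r+1$, take $\theta_k=\vartheta_i$. Let $\ell\asymp\varepsilon^2/V$ be the value of $\ell_k$ at $i=N-r+1$. At each later active index, a choice $\theta_k=t$ near $\vartheta_i$ gives

$$\frac{V\ell_k}{\varepsilon^2}=\lambda_i\,\frac{(1-t)\vartheta_i}{t(1-\vartheta_i)}+O(\sqrt\kappa).$$

The main term has nonzero derivative in $t$. By (4.4) and the intermediate value theorem, some $t=\vartheta_i+O(\sqrt\kappa)\in(0,\theta)$ gives $\ell_k=\ell$ exactly. We make this choice. The last $r$ active indices then all have $\ell_k=\ell$, and their weights $\alpha_kv_k$ sum to at least $2V$.

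*Idle phase.* We make each of the remaining $w-r$ steps equal to $\Delta=\ell/(w-r)\asymp\varepsilon^2/V$. Suppose that this has been done before index $k$. The last $r$ active indices lie in $W_k$, so $V_k\asymp V$. Also $s_K-s_k=O(\varepsilon^2/V)$, so $D_k=O(\varepsilon^2)$.

The choice $\theta_k=\theta$ would give $\alpha_k\asymp1$ and a step of size $O(\kappa\varepsilon^2/V)<\Delta$. As $\theta_k\downarrow0$, we have $d_k\to g_k$, and the step tends to $\gamma\beta_k>\Delta$. By continuity, some $\theta_k\in(0,\theta)$ gives the step $\Delta$.

For this choice, (4.5) and $y_k/\|d_k\|\ge\kappa/2$ imply $\|d_k\|\gtrsim\kappa V$. By (4.6), $v_k\gtrsim\kappa V$, as required above. The slope is therefore at most $3\kappa$, and (4.5) now gives $\|d_k\|=O(\kappa V)$. Hence $\alpha_k=O(\kappa)$.

*End of the cycle.* The memory $W_{K+T}$ consists of the last $r$ active indices and the idle indices. For each of the former,

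$$|\ell_j-(s_j-s_{K+T})|=O(\kappa\varepsilon^2/V).$$

Each idle index has $\alpha_j=O(\kappa)$ and $\|d_j\|=O(\kappa V)$. Therefore

$$V_{K+T}\ge2V,\qquad D_{K+T}=O(\kappa\varepsilon^2),\qquad\sum_{j\text{ idle}}\alpha_jv_j=O(\kappa^2V).$$

The constants do not depend on $\nu$. So (4.7) holds for all cycles once $\kappa$ is small enough. Summing the steps, we find that $s_k$ decreases to a limit $s_\infty$ with

$$s_m-s_\infty=O(\varepsilon^2/\kappa)=O(\kappa^3\varepsilon).\tag{4.10}$$

*The operator.* Let $F(s,s')=(f(s),h(s))$. Take $f$ smooth and nondecreasing, equal to $\kappa^2$ on $(-\infty,-1]$ and to $1$ on $[-1/2,\infty)$. Take $h$ smooth, with

* $h=0$ on $[s_\infty-\varepsilon\tau^{T-1},\,0]$;
* $h=1$ on $\{s_m-1\}\cup[s_\infty-\sigma,\;s_m-\varepsilon/\sigma]$;
* $h(s_k-1)=\kappa^2\sqrt{c_k^{-2}-1}$ for $0\le k<m$.

Such an $h$ exists because these closed sets are disjoint for small $\kappa$. This follows from (4.10), $\tau^{T-1}<1/\sigma$ and $s_\infty=O(\kappa)$. The operator $F$ is monotone on $\Omega$, and the only solution is $(-3,0)$.

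Take $\hat\beta_0=1$ and $L=\sqrt{1-\kappa^2}$. At $x^k$, a trial $\beta\le1$ with $t=s_k-\beta$ gives

$$e=(\beta,0),\qquad g=\beta(f(t),h(t)),\qquad q^2=(1-f(t))^2+h(t)^2.$$

For $k<m$, the trial $\beta=1$ has $q^2=1-2\kappa^2+\kappa^4/c_k^2\in(0.04,L^2]$. It is accepted and not enlarged. At $k=m$, all trials $1,\sigma,\dots,\varepsilon/\sigma$ have $q\ge1$ and are rejected.

From then on, each prescribed $\beta_k$ has $q=0$, so it is accepted and multiplied by $\tau$. If $\tau>1$, each later cycle begins with the rejected trial $\varepsilon\tau^T=\varepsilon/\sigma$, followed by $\varepsilon$. The line search thus produces the prescribed data, and $x^k\to(s_\infty,0)\ne(-3,0)$. □

**Theorem 4.4.** *For every $\gamma\in(0,2)$, Algorithm 1 has a failing run in $\mathbb R^2$, of the kind described in Lemma 4.3, in each of the following cases:*

*(a) $\tau>1$ and $\theta>\dfrac1{\sqrt w}+\dfrac1{(\tau^2-1)w}$;*

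*(b) $\tau=1$ and $m\ge(2/\theta)^{100/\theta}$.*

*Proof.* In both cases $w\ge2$, and it suffices to find a growth pattern.

(a) Choose $a>1/\sqrt w$ with $a+a^2/(\tau^2-1)<\theta$. Take $r=1$, and define recursively

$$\vartheta_i=a\Big(1+\sum_ja(1-\vartheta_j)\tau^{2(j-i)}\Big).$$

Then $0<\vartheta_i<\theta$ and $a_i=a$. All $z_i$ are positive, and $z_i\ge wa^2\min_{i-w\le j<i}z_j$ for $i>w$. Since $wa^2>1$, we have $z_i\to\infty$. So (4.4) holds for large $N$.

(b) Put $\vartheta=\theta/2$, $r=\lceil\vartheta^{-1-44/\vartheta}\rceil$ and $N=2r$. The hypothesis gives $N\le w$, so the sums in (4.3) run over all $j<i$. Define

$$Q_i=1+\sum_{j<i}a_j(1-\vartheta_j),\qquad Z_i=\sum_{j<i}a_jz_j,\qquad P_i=\prod_{r<j<i}(1+a_j^2).$$

Take $\vartheta_i=\vartheta$ for $i\le r$. For $r<i\le2r$, define $\vartheta_i$ by

$$\frac{\vartheta_i}{1-\vartheta_i}=\frac{\vartheta Q_i}{P_i\sqrt{5\vartheta r}}.\tag{4.11}$$

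These choices do not depend on $\zeta$. Since $a_i=\vartheta_i/Q_i$, we have

$$\vartheta_i\le Q_{i+1}^2-Q_i^2\le2\vartheta_i\qquad\text{whenever }\vartheta_i\le1/2.$$

By induction, $Q_i^2\le1+2\vartheta(i-1)\le5\vartheta r$ and $\vartheta_i\le\vartheta$ for all $i\le N$.

For $i>r$ we have $\zeta_i=0$, so $z_i=a_iP_iZ_{r+1}$. By (4.11), $\lambda_i=\sqrt{5\vartheta r}/(\vartheta Z_{r+1})$. This is the first condition of (4.4).

For the same indices, $Q_i^2\ge\vartheta r$. Hence $a_i^2\le\vartheta/r$ and $P_i\le\exp(\vartheta)\le2$, and (4.11) gives $a_i^2\ge\vartheta/(80r)$.

Finally, $Z_2=\vartheta^2$ and $Z_{i+1}\ge(1+a_i^2)Z_i$. Using $\log(1+t)\ge t/2$ on $[0,1]$, we get

$$Z_{r+1}\ge\vartheta^2\exp\Big(\frac12\int_1^r\frac{\vartheta^2\,dt}{1+2\vartheta t}\Big)\ge\vartheta^2(\vartheta r)^{\vartheta/4}\ge\vartheta^{-9}.$$

Therefore $\sum_{i>r}a_iz_i\ge\vartheta Z_{r+1}/80\ge2^8/80>3$. □

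For $n\ge2$, let $m^*(\theta,\tau,n)$ be the least $m\ge2$ for which Algorithm 1 has a failing run in $\mathbb R^n$, over all problems and all remaining parameters.

**Corollary 4.5.** *Let $n\ge2$ and $\theta\in(0,1)$.*

*(i) Algorithm 1 converges for all problems, all $\tau\ge1$ and all remaining parameters if and only if $(m-1)\theta^2\le1$.*

*(ii) For each $\tau>1$,*

$$1+\frac1{\theta^2}<m^*(\theta,\tau,n)\le2+\Big(\frac1\theta+\frac1{\tau^2-1}\Big)^2.$$

*For $\tau=1/0.7$, failure is possible whenever $m-1\ge(1+1/\theta)^2$.*

*(iii) For $\tau=1$,*

$$\frac18\exp\Big(\frac{10^{-5}}{(n+1)^3\theta}\Big)<m^*(\theta,1,n)\le\big\lceil(2/\theta)^{100/\theta}\big\rceil.$$

*Proof.* The examples embed in $\mathbb R^n$ by adding zero coordinates. Part (i) follows from Theorem 3.3 and from Theorem 4.4(a) with $\tau$ large.

The lower bound in (ii) is Theorem 3.3. For the upper bound, put $A=1/(\tau^2-1)$. If $\sqrt w\ge1/\theta+A$, then $\theta\ge1/(\sqrt w-A)>1/\sqrt w+A/w$, so Theorem 4.4(a) applies. For $\tau=1/0.7$ we have $A=49/51<1$.

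Part (iii) combines Theorems 3.4 and 4.4(b). □

## 5 Conclusions

The memory length of the method of [9] affects whether it converges. With the published line search, the worst-case critical length in dimension $n\ge2$ is $\theta^{-2}+O(\theta^{-1})$. Without step enlargement, it is $\exp(\theta^{-1+o(1)})$ in each such fixed dimension. Either the choice $\theta\le(m-1)^{-1/2}$ or the restart of Remark 3.5 guarantees convergence. In particular, $m=2$ is safe for every $\theta<1$.

We have not closed the logarithmic gap in the exponent in Corollary 4.5(iii), or decided whether its dependence on $n$ is necessary. The exact threshold for constant weights $\theta_k\equiv\theta$ also remains open.
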